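# Tensor Completion Without Initialization: A Strict-Saddle Loss at the Computational Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a low-rank tensor of order $k\ge3$ and side length $d$ can be completed by local search from an arbitrary starting point. Known nonconvex methods succeed with about $d^{k/2}$ noisy entries, the conjectured computational limit, but they need a spectral initialization. We show that a small pairwise correction to least squares removes this need. At the same sample size and noise level, every second-order stationary point of the corrected loss is a global minimizer. The minimizer is exact in the absence of noise, and its error is otherwise within a factor $1+o(1)$ of the Cramér–Rao value. We also show that least squares lacks this property. It can have spurious local minima on noiseless data even when half of the entries are observed. Under Gaussian noise, no smooth data-independent regularizer removes its uninformative local minima near the computational limit.

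## 1 Introduction and motivation

### 1.1 Tensor completion by local search

Matrix completion does not require a warm start. With about $d\log d$ random entries, regularized least squares has no spurious local minima, and all of its saddle points are strict [GLM16, GJZ17]. This paper develops a counterpart for tensors.

Fix $k\ge3$. The unknown is a tensor of multilinear rank $(r_1,\dots,r_k)$,
$$T^\star=S^\star\cdot(U_1^\star,\dots,U_k^\star)\in(\mathbb R^d)^{\otimes k},$$
where $S^\star\in\mathbb R^{r_1\times\cdots\times r_k}$ and each $U_j^\star\in\mathbb R^{d\times r_j}$ has orthonormal columns. Every tensor of CP rank $r$ has this form with $r_j\le r$. Each index $e\in[d]^k$ belongs to $\Omega$ independently with probability $p$, and we observe
$$T_e=T_e^\star+E_e,\qquad e\in\Omega .$$

### 1.2 Geometric challenges

For symmetric third-order tensors with nearly orthogonal factors, Cai, Li, Poor and Chen [CLPC19] proved that gradient descent is statistically near-optimal with $d^{3/2}\,\mathrm{polylog}(d)$ entries, provided that it is initialized spectrally. They argued heuristically that a random start would need about $d^2$ entries. The reason is that the least squares loss is flat to second order where all factors are uncorrelated with the truth, so sampling fluctuations dominate there.

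Their discussion leaves open whether least squares has spurious local minima or only flat saddles, and asks which losses would make initialization unnecessary. We split this into two questions.

> **Q1:** *With about $d^{k/2}$ entries, is there a loss whose second-order stationary points are all globally and statistically optimal?*

> **Q2:** *Can least squares, possibly with a regularizer, be such a loss?*

Section 2 answers Q1 positively. Section 3 gives two negative answers to Q2.

## 2 Loss function and main results

### 2.1 A pairwise correction to least squares

We optimize over the manifold $\mathcal M$ of tuples $x=(S,U_1,\dots,U_k)$ with $S\in\mathbb R^{r_1\times\cdots\times r_k}$ and $U_j^\top U_j=I_{r_j}$, equipped with the Euclidean metric. Write $X=S\cdot(U_1,\dots,U_k)$ and $P_j=U_jU_j^\top$. The least squares loss is
$$f(x)=\frac1p\sum_{e\in\Omega}(X_e-T_e)^2 .$$

To motivate the correction, suppose that $T^\star$ is known and consider
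$$\begin{aligned}\bar Q(x)&=\|X-T^\star\|_F^2-\theta\sum_j\|(X-T^\star)\times_jP_j\|_F^2\\&=(1-k\theta)\|X-T^\star\|_F^2+\theta\sum_j\|T^\star\times_j(I-P_j)\|_F^2 .\end{aligned}\tag{1}$$
The second line rewards each subspace for aligning with the truth, whatever the other modes do. The first line is quadratic in the residual, so it has a sample version that vanishes to second order at an exact fit.

Write $e\sim_je'$ if $e,e'\in\Omega$ differ in coordinate $j$ and nowhere else. Summing over such ordered pairs, define
$$W_j(A,B;P)=\frac1{p^2}\sum_{e\sim_je'}P_{e_je'_j}A_eB_{e'},\qquad Q(x)=f(x)-\theta\sum_{j=1}^kW_j(X-T,X-T;P_j).$$
The proposed loss adds a penalty on large cores and spiky rows:
$$F(x)=Q(x)+\tau\,\phi\Big(\frac{\|S\|_F^2}{8\tau}\Big)+\tau\sum_{j=1}^k\sum_{i=1}^d\phi\Big(\frac{(P_j)_{ii}}{\alpha^2}\Big),\qquad \phi(y)=(y-1)_+^q .\tag{2}$$
With $r=\max_jr_j$ and $\mu$ as in Definition 2.1 below, the parameters are
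$$\theta=d^{-(k-2)/4},\qquad q=\lceil10k\log_2d\rceil,\qquad\alpha=50q\sqrt{\mu r/d},\qquad\tau=\frac1p\sum_{e\in\Omega}T_e^2 .$$

**Choice of $\theta$.** The correction creates curvature of order $\theta$, which must exceed the fluctuation $(pd^{k-1})^{-1/2}$ of $f$. It also multiplies the noise by about $\theta/\sqrt{pd}$, which should be small. The resulting window for $\theta$ is nonempty when $p\gg d^{-k/2}$, and our choice is its geometric midpoint.

### 2.2 Main results

**Definition 2.1 (Incoherence and conditioning).** Let $\mu\ge1$ satisfy $\|U_j^\star\|_{2,\infty}^2\le\mu r/d$ for all $j$. Let $\lambda$ be the smallest nonzero singular value among the $k$ unfoldings of $T^\star$. Set
$$\kappa=\|T^\star\|_F/\lambda,\qquad\Gamma=2\mu r\kappa\log d,\qquad\mathrm{df}=\prod_jr_j+\sum_jr_j(d-r_j).$$

**Assumption 2.2 (Noise and sample size).** We have $d\ge3$. The $E_e$ are independent of each other and of $\Omega$, and $\mathbb E\exp(tE_e)\le\exp(\sigma^2t^2/2)$ for all real $t$. For a sufficiently large $C_0=C_0(k)$ and some $\varepsilon\in[d^{-1/4},\Gamma^{-C_0}]$,
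$$p\ge\frac1{\varepsilon^2d^{k/2}},\qquad\frac\sigma\lambda\le\frac{\varepsilon\sqrt p}{d^{k/4}} .$$

The loss is homogeneous of degree two in $(T,S)$. We therefore normalize $\lambda=1$, except in Theorem 3.3.

**Theorem 2.3.** *Under Assumption 2.2, the following hold with probability at least $1-d^{-10}$.*

1. *Every second-order stationary point of $F$ is a global minimizer. All global minimizers represent the same tensor $\widehat T$.*
2. *For some $C=C(k)$, every $x\in\mathcal M$ obeying*
$$\|\operatorname{grad}F(x)\|\le\varepsilon\theta,\qquad\operatorname{Hess}F(x)\succeq-\varepsilon\theta I\tag{3}$$
*satisfies $\|X-\widehat T\|_F\le\Gamma^C\|\operatorname{grad}F(x)\|$.*
3. *The estimation error obeys*
$$\|\widehat T-T^\star\|_F\le(1+\varepsilon^{1/4})\,\sigma\sqrt{\mathrm{df}/p}.$$

**Corollary 2.4.** *On the same event, the gradient flow of $F$ converges to a global minimizer from almost every point of $\mathcal M$. Moreover, start from any point with $S=0$ and $\max_{i,j}(P_j)_{ii}\le\alpha^2$. Then gradient and negative-curvature steps reach $\|X-\widehat T\|_F\le\zeta$ within $\mathrm{poly}(d,1/\zeta)$ iterations.*

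Uniformly random subspaces meet the row condition with high probability. We comment on the case $r,\mu,\kappa=O(1)$.

1. *Sample size and noise.* The theorem needs $d^{k/2}\mathrm{polylog}(d)$ entries. For $k=3$, both conditions match those of [CLPC19] up to logarithmic factors. Barak and Moitra [BM16] gave evidence that this sample size is needed for efficient noisy completion.
2. *Accuracy.* If $\sigma=0$, then $\widehat T=T^\star$. For Gaussian noise, $\sigma^2\mathrm{df}/p$ is the Cramér–Rao value, so the correction costs nothing to leading order.
3. *Cost.* Within a fiber, $\sum_{i\ne i'}P_{ii'}R_iR_{i'}=\|\sum_iR_iU_{i,:}\|^2-\sum_iR_i^2P_{ii}$. Hence a gradient takes $O(|\Omega|+d)$ arithmetic operations and evaluations of $\phi$.
4. *Generality.* No sample splitting is used, and CP factors need not be nearly orthogonal.

| | entries | noise | geometry | warm start |
|---|---|---|---|---|
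| [CLPC19], $k=3$ | $d^{3/2}$ | allowed | locally strongly convex | needed |
| [XY19, TMP+22], $k=3$ | $d^{3/2}$ | none | local analysis | needed |
| [FG20], $k=3$ | all | none | no spurious minima, degenerate saddles | not needed |
| Theorem 2.3 | $d^{k/2}$ | allowed | no spurious minima, strict saddles | not needed |

*Table 1: Comparison for $r,\mu,\kappa=O(1)$, ignoring logarithmic factors.*

### 2.3 Notation

We write $A\times_jP$ for multiplication by $P$ in mode $j$, $A\odot B$ for the entrywise product, and $A(u_1,\dots,u_k)=\langle A,u_1\otimes\cdots\otimes u_k\rangle$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or tensor, and the Euclidean norm of a vector or parameter tuple. The norms $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_*$ are the largest row norm and the nuclear norm. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$.

Both $a\lesssim b$ and $a=\widetilde O(b)$ mean $|a|\le\Gamma^Cb$, where $C$ depends only on $k$ and not on $C_0$. Thus $\widetilde O(\varepsilon^c)$ is small for each fixed $c>0$. A vector $u\in\mathbb R^d$ is *flat* if $\|u\|_\infty\lesssim d^{-1/2}$. A matrix or tensor is flat if it is a sum of $\widetilde O(1)$ outer products of flat vectors.

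## 3 Other alternatives?

### 3.1 Least squares with an incoherence penalty

The recipe that works for matrices corresponds to taking $\theta=0$ in (2). It fails even with exact data and far more entries.

**Theorem 3.1.** *Let $k=3$, $\sigma=0$ and $\mu\ge C_1$, where $C_1$ is an absolute constant. Suppose that $p\le1/2$ and that Assumption 2.2 holds with $r=4$ and $\kappa=\sqrt5$. There is a deterministic $T^\star$ with these parameters for which the following holds with probability at least $1-C_1/\mu-d^{-10}$.*

*Let $h\ge0$ be any continuous function on $\mathcal M$ that vanishes whenever $\|S\|_F\le3$ and $\max_{i,j}(P_j)_{ii}\le\alpha^2$. Then $f+h$ has a local minimizer with $f\ge1$ and $\|X-T^\star\|_F\ge1$.*

This covers $h=0$ as well as the penalty in (2). The proof is in Appendix B.1. At the spurious point, two columns in each mode recover part of the tensor, and the other two fit the sampling fluctuations of the remaining part.

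**Remark 3.2 (The CP loss).** The loss $\|\mathcal P_\Omega(\sum_{l\le3}u_l^{\otimes3}-T^\star)\|_F^2$ of [CLPC19] has spurious local minima for a simpler reason, similar to a fully observed example in [WWL+20]. Split $[d]$ into nearly equal parts $H_1,H_2,L$ with normalized indicators $a_1,a_2,b$. Let $T^\star=a_1^{\otimes3}+a_2^{\otimes3}+b^{\otimes3}$ and $a_\pm=(a_1\pm a_2)/2$. The vectors
$$u_{1,2}=4^{-1/3}(a_+\pm2a_-),\qquad u_3=(3/2)^{1/3}a_+$$
satisfy $\sum_lu_l^{\otimes3}=a_1^{\otimes3}+a_2^{\otimes3}$, so the residual is supported on $L^3$.

Let $\Delta_L$ be the rows in $L$ of a small perturbation. The loss on $L^3$ changes by $O(\|\Delta_L\|_F^3)$. With high probability, every slice $i\in L$ has an observation in each of $H_1^2$, $H_1\times H_2$ and $H_2^2$. Since the $u_l\otimes u_l$ are linearly independent, these entries contribute at least $c\|\Delta_L\|_F^2$ for some $c>0$. The point is therefore a local minimizer, under either independent or symmetric sampling.

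### 3.2 Arbitrary regularizers

The next result rules out cleverer penalties, already in the case $p=r=1$. Here $x=(s,u_1,\dots,u_k)$ with $s\in\mathbb R$ and unit vectors $u_j$.

**Theorem 3.3.** *Let $T=\lambda v_1\otimes\cdots\otimes v_k+G$ be fully observed, where $G$ has i.i.d. $\mathcal N(0,1)$ entries and the $v_j$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $h\ge0$ be deterministic and continuous. Suppose that $h,|\partial_sh|,|\partial_s^2h|\le K$ for $|s|\le1$, where $K\ge1$. For some $C=C(k)$, with probability at least*
$$1-\frac Cd-C\log(dK)\Big(\frac{\lambda\log^{k/2}d}{d^{(k-1)/2}}\Big)^{1/2},$$
*the function $f+h$ has a local minimizer with $|\langle u_j,v_j\rangle|\le C\sqrt{(\log d)/d}$ for every $j$.*

The proof is in Appendix B.2. For $\log K=d^{o(1)}$, penalized least squares thus has an uninformative local minimizer whenever $\lambda\le d^{(k-1)/2-c}$. In contrast, Theorem 2.3 applies once $\lambda\ge d^{k/4}\mathrm{polylog}(d)$.

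## 4 Related work

Spectral and two-stage methods at the $d^{k/2}$ scale include [MS18, XY19, CLPC19, LM20, XYZ21, TMP+22, SZ24]. Sharp error constants for estimators with a warm start appear in [CPC20, MX24]. Products of two observations in a common fiber are the basis of the diagonal-deleted spectral method [MS18, XYZ21, CLC+21] and of wedge sampling [LMSZ26]. We take this statistic from that line of work. The difference is that we apply it to the residual, inside the loss, which preserves exact recovery.

For global geometry, the closest result is that of Frandsen and Ge [FG20]. They show that a regularized Tucker loss has no spurious local minima when the tensor is known exactly, although it has high-order saddles. Our row penalty follows [KMO10, GLM16]. Testing the gradient and Hessian along one direction pointing toward the truth follows [GJZ17], and the local monotonicity argument is in the spirit of [SL16].

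For tensor PCA, [BMMN19] computes the expected number of local maxima. The paper [BGJ20] finds free energy wells at positive temperature below the scale $d^{(k-1)/2}$. Theorem 3.3 gives actual local minima at that scale, for arbitrary smooth penalties. Its proof controls near-optimal points by adding independent noise, a device also used in [DEZ15]. Smoothing, overparameterization and averaging help local algorithms for tensor PCA reach or approach the spectral threshold [ADGM17, DGLF25, DS26]. Those results concern particular dynamics on dense observations.

## 5 Analysis

We first show that every point obeying (3) lies near the truth. A local argument then gives uniqueness and the error bound.

### 5.1 Preliminaries: random estimates

Let $\chi_e=\mathbb 1\{e\in\Omega\}$, and set
$$Z=\chi/p-1,\qquad\bar E=\mathcal P_\Omega E/p,\qquad D=pd^{k-1},\qquad D_2=p^2d^k,$$
$$m=1+pd,\qquad\nu=\sigma\sqrt{d/p},\qquad\bar\nu=\varepsilon\nu/\theta .$$
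Assumption 2.2 gives
$$\theta\le d^{-1/4}\le\varepsilon,\qquad\max\{D^{-1/2},\nu\}\le\varepsilon\theta,\qquad\frac{m^2}{D_2}\le4\varepsilon^4,\qquad\max\Big\{\nu,\frac\sigma p,\frac{\sigma^2d^{k/2}}p\Big\}\le\bar\nu\le\varepsilon^2.\tag{4}$$

Fix a mode $j$ and write an index as $(i,\omega)$, where $i$ is its $j$th coordinate and $\omega\in[d]^{k-1}$. Define two tensors of order $k+1$:
$$\mathcal K^0_{i,i',\omega}=\frac{\chi_{i\omega}\chi_{i'\omega}\mathbb 1\{i\ne i'\}}{D_2},\qquad\mathcal K^1_{i,i',\omega}=d^{k/2}E_{i'\omega}\,\mathcal K^0_{i,i',\omega}.$$
If $A,B,P$ have rank one, then
$$W_j(A,B;P)=d^{-1}\mathcal K^0(w),\qquad W_j(A,E;P)=d^{-1}\mathcal K^1(w').\tag{5}$$
Each vector in the tuples $w,w'$ is the entrywise product of the factors attached to that index, with every factor multiplied by $\sqrt d$.

A *slice tuple* is a tuple of vectors in $[-1,1]^d$, one of which is a standard basis vector. Let $\|\mathcal K\|_{\rm sl}$ be the maximum of $|\mathcal K(w)|$ over slice tuples.

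**Lemma 5.1.** *Fix $\widetilde O(d)$ deterministic slice tuples. With probability at least $1-d^{-11}$, the following hold for all modes and all flat $A,B,P$.*

- *(a) The number of observations is $\lesssim m$ in each fiber, $\lesssim D$ with one coordinate fixed, and $\lesssim1+D/d$ with two coordinates fixed. Also $\max_e|E_e|\lesssim\sigma$.*
- *(b) $\|Z\|\lesssim\varepsilon^2d^{k/2}$ and $\|\bar E\|\lesssim\bar\nu$.*
- *(c) $\langle\bar E,A\rangle\lesssim\nu$ and $\langle Z,A\odot B\rangle\lesssim D^{-1/2}$. The latter also holds when $B$ is an outer product of $k-1$ flat vectors and an arbitrary unit vector.*
- *(d) $W_j(A,B;P)-\langle A,B\times_jP\rangle\lesssim\varepsilon^2$ and $W_j(A,E;P)\lesssim\bar\nu$. For every matrix $M$, $W_j(E,E;M)\lesssim\bar\nu\|M\|_*$.*
- *(e) $\|\mathcal K^0\|_{\rm sl}\lesssim1$ and $\|\mathcal K^1\|_{\rm sl}\lesssim\varepsilon/\theta$.*
- *(f) On the fixed slice tuples, $Z(w)\lesssim d^{k-1}D^{-1/2}$ and $\mathcal K^1(w)\lesssim\bar\nu$.*

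*Proof.* See Appendix C. ∎

We work on this event from now on. Parts (a) and (c) give
$$\kappa^2/2\le\tau\le d^k.\tag{6}$$

**Lemma 5.2.** *Let $A,A'$ be rank-one tensors whose factors are flat, apart from one factor $g$ of $A$ and one factor $g'$ of $A'$. Then $\langle Z,A\odot A'\rangle\lesssim\varepsilon^2\|g\|\|g'\|$ in each of two cases:*

- *$g$ and $g'$ lie in different modes;*
- *the other factors come from a list of $\widetilde O(1)$ vectors fixed in advance.*

*Proof.* In the first case $\|A\odot A'\|_F\lesssim d^{-k/2}\|g\|\|g'\|$, and (b) applies. If the modes agree, expand $g\odot g'$ in the standard basis and use (f) together with $\|g\odot g'\|_1\le\|g\|\|g'\|$. ∎

If all factors of $A$ are flat, any of them may serve as $g$, so the first case applies.

### 5.2 Global geometry

**Lemma 5.3 (Localization).** *If $x$ obeys (3), then*
$$\max_{i,j}(P_j)_{ii}\le3\alpha^2,\qquad\|X-T^\star\|_F^2+\sum_j\|P_j-U_j^\star U_j^{\star\top}\|_F^2\lesssim\varepsilon .$$

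*Proof.* See Appendix A.1. ∎

### 5.3 Local geometry

The loss depends only on $(X,P_1,\dots,P_k)$. Near the truth we use coordinates $z=(G,\Delta_1,\dots,\Delta_k)$ with $U_j^{\star\top}\Delta_j=0$, and put
$$V_j=U_j^\star+\Delta_j,\qquad X=(S^\star+G)\cdot(V_1,\dots,V_k),\qquad P_j=V_j(V_j^\top V_j)^{-1}V_j^\top .$$
Define the convex set
$$\mathcal B=\{z:\ \|z\|\le\varepsilon^{1/3},\ \|V_j\|_{2,\infty}\le2\alpha\text{ for all }j\}.$$

By Lemma 5.3, a point obeying (3) has coordinates in $\mathcal B$, with $V_j=U_j(U_j^{\star\top}U_j)^{-1}$. Conversely, $U_j$ equals $V_j(V_j^\top V_j)^{-1/2}$ up to a rotation. The resulting map $z\mapsto x$ has derivative $\widetilde O(1)$, so $\|\nabla F(z)\|\lesssim\|\operatorname{grad}F(x)\|$. By (6), the core penalty vanishes near $\mathcal B$. There we have $F=Q+\psi$, where $\psi$ is the row penalty.

Let $J$ be the derivative of $z\mapsto X$ at $0$, and let $\Pi$ project onto its range, which has dimension $\mathrm{df}$. The $k+1$ blocks of $J\delta$ are mutually orthogonal and $\lambda=1$, so $\|J\delta\|_F\ge\|\delta\|$.

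**Lemma 5.4 (Monotonicity).** *If $z,z'\in\mathcal B$, $\|z'\|\le\theta$ and $\delta=z-z'$, then*
$$\langle\nabla Q(z)-\nabla Q(z'),\delta\rangle\ge\big(2-\widetilde O(\varepsilon^{1/3})\big)\|J\delta\|_F^2 .$$

**Lemma 5.5 (Gradient at the truth).** *Outside a further event of probability $d^{-11}$, all $\delta$ satisfy*
$$|\langle\nabla Q(0),\delta\rangle|\le\big(2+\widetilde O(\varepsilon)\big)\,\sigma\sqrt{\mathrm{df}/p}\;\|J\delta\|_F .$$

**Lemma 5.6 (Penalty).** *Let $y_{ji}=(P_j)_{ii}/\alpha^2$ and $\Lambda(z)=\tau\sum_{j,i}y_{ji}\phi'(y_{ji})$. For $z,z'\in\mathcal B$,*
$$\langle\nabla\psi(z),z\rangle\ge\tfrac12\Lambda(z),\qquad\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle\ge-\big(\Lambda(z)+\Lambda(z')\big)\|z-z'\|^2 .$$

These three lemmas are proved in Appendices A.2–A.4.

### 5.4 Proofs of the main results

*Proof of Theorem 2.3.* Let $x$ obey (3) and have coordinates $z$. Put $\gamma=\|\nabla F(z)\|$ and $\xi=\sigma\sqrt{\mathrm{df}/p}$, so that $\gamma,\xi\lesssim\varepsilon\theta$. Lemmas 5.4–5.6 with $z'=0$ give
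$$\gamma\|Jz\|_F\ge\langle\nabla F(z),z\rangle\ge\big(2-\widetilde O(\varepsilon^{1/3})\big)\|Jz\|_F^2-\big(2+\widetilde O(\varepsilon)\big)\xi\|Jz\|_F+\tfrac12\Lambda(z).$$
Consequently,
$$\|Jz\|_F\le\big(1+\widetilde O(\varepsilon^{1/3})\big)\xi+\gamma,\qquad\|z\|\le\theta,\qquad\Lambda(z)\lesssim\varepsilon^2\theta^2.\tag{7}$$

The core penalty makes $F$ coercive, so a global minimizer exists. It obeys (3). Let $\hat z$ be its coordinates and $\widehat T$ its tensor. Since $\widehat T-T^\star=J\hat z+\widetilde O(\|\hat z\|^2)$, part 3 follows from (7) with $\gamma=0$.

By (7), we may now apply Lemmas 5.4 and 5.6 with $z'=\hat z$. This yields
$$\langle\nabla F(z),z-\hat z\rangle\ge\|z-\hat z\|^2 ,$$
so $\|z-\hat z\|\le\gamma$, which proves part 2. At a second-order stationary point we get $z=\hat z$, which proves part 1. ∎

*Proof of Corollary 2.4.* The function $F$ is coercive, semialgebraic and $C^3$. By the Łojasiewicz inequality [BDL07], every trajectory converges to a stationary point. For a local diffeomorphism, the set of points converging to unstable fixed points has measure zero [LPP+19]. Apply this to the time-one map and use part 1 of the theorem.

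For the second claim, the bound (8) below gives $Q\lesssim d^k(\tau+\|S\|_F^2)$. Since $\phi(3)\ge d^{10k}$, all arguments of $\phi$ are at most $3$ on the initial sublevel set. Within distance $1/d$ of that set, $F$ and its first three derivatives are therefore bounded by $d^{C(k)}$. By Taylor's theorem, a gradient or negative-curvature step lowers $F$ by $1/\mathrm{poly}(d,1/\zeta)$ unless (3) holds with $\|\operatorname{grad}F\|\le\zeta\Gamma^{-C}$. Part 2 finishes the proof. ∎

## 6 Discussion

A loss that couples pairs of observations has the geometry familiar from matrix completion, at the sample size where spectral methods begin to work. Several questions remain.

- Unlike [CLPC19], we prove neither an optimal entrywise error bound nor a nearly linear total running time.
- The polynomial dependence on $\mu$, $r$ and $\kappa$ is not optimized, and the ranks are assumed known.
- Our sampling model is the independent one of [CLPC19, Appendix E]. Symmetric noise is not treated.
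- Section 3 shows that bad local minima exist. It does not determine how often a random start finds one.

## A Proofs for the geometry of $F$

### A.1 Proof of Lemma 5.3

**Step 1: a crude bound on the core.** Removing the diagonal of a matrix at most doubles its norm, and $p^{-2}\le d^k$. Hence
$$|W_j(A,B;P)|\le2d^k\|P\|\,\|\mathcal P_\Omega A\|_F\|\mathcal P_\Omega B\|_F,\qquad\|\mathcal P_\Omega T\|_F^2\le\tau.\tag{8}$$
Suppose that $\|S\|_F^2\ge24\tau$, and differentiate along $S\mapsto(1+t)S$. The derivative of $Q$ is $\widetilde O(d^k)\|S\|_F^2$, while that of the core penalty is at least $d^{10k}\|S\|_F^2$. This contradicts (3) and (6). Thus $\|S\|_F^2\le24\tau$.

**Step 2: a test curve.** Rotate the bases $U_j,U_j^\star$ and the two cores so that $U_j^\top U_j^\star=\operatorname{diag}(c_{j,s})$ with $c_{j,s}\in[0,1]$. Keep $S$ fixed, and move each column $u$ of $U_j$ toward the matching column $v$ of $U_j^\star$:
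$$u(t)=\frac{u+tv}{\sqrt{1+2ct+t^2}},\qquad c=\langle u,v\rangle .$$
The columns remain orthonormal. At $t=0$,
$$\dot u=v-cu,\qquad\ddot u=(3c^2-1)u-2cv,\qquad\dot c=1-c^2,\qquad\ddot c=-3c(1-c^2).\tag{9}$$
Let $\mathcal L=\frac{d^2}{dt^2}+16q\frac d{dt}$, evaluated at $t=0$. The velocity and acceleration of the curve are $\widetilde O(1)$, so (3) implies
$$\mathcal LF\ge-\widetilde O(\varepsilon\theta).\tag{10}$$

**Step 3: the penalty along the curve.** Fix a row with $\ell=(P_j)_{ii}>\alpha^2$. Let $u_s,v_s$ be the entries of this row in $U_j,U_j^\star$. Then
$$\dot\ell=\sum_s(2u_sv_s-2c_su_s^2),\qquad\ddot\ell=\sum_s\big(2v_s^2-8c_su_sv_s+(8c_s^2-2)u_s^2\big).$$
Set $\eta=1/(50q)$ and $w=\sum_sc_su_s^2/\ell\in[0,1]$. Since $\sum_sv_s^2\le\eta^2\ell$, we have
$$|\dot\ell/\ell+2w|\le2\eta,\qquad(\dot\ell/\ell)^2\le8w+8\eta^2,\qquad\ddot\ell/\ell\le-2+8w+10\eta .$$
It follows that
$$\frac{\ddot\ell}\ell+16q\frac{\dot\ell}\ell+3q\Big(\frac{\dot\ell}\ell\Big)^2\le-2+8(1-q)w+10\eta+32q\eta+24q\eta^2\le-1 .$$
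Treating $y\ge3/2$ and $y<3/2$ separately gives $y^2\phi''(y)\le3qy\phi'(y)+9q^22^{-q}$. With $y=\ell/\alpha^2$, we obtain $\mathcal L\phi(y)\le-y\phi'(y)+81q^22^{-q}$. Summing over rows and using (6),
$$\mathcal L\psi\le d^{-k}-\tau\sum_{j,i}y_{ji}\phi'(y_{ji}).\tag{11}$$
By (8) and Step 1, $\mathcal LQ\lesssim d^k\tau$. If some $y_{ji}\ge3$, the sum in (11) is at least $d^{10k}$, contradicting (10). Therefore $(P_j)_{ii}\le3\alpha^2$, and all columns of the $U_j$ are flat.

**Step 4: comparison with the population loss.** Put $Y=X-T^\star$. Then $Q=\bar Q+\|\mathcal P_\Omega E\|_F^2/p+\mathcal E$, where
$$\mathcal E=\langle Z,Y\odot Y\rangle-2\langle\bar E,Y\rangle-\theta\sum_j\Big[W_j(Y,Y;P_j)-\langle Y,Y\times_jP_j\rangle-2W_j(Y,E;P_j)+W_j(E,E;P_j)\Big].$$
Each term is multilinear, so Lemma 5.1(c,d) also controls its derivatives. In particular, $\|\nabla_S\mathcal E\|_F\lesssim\varepsilon\theta(1+\|S\|_F)$.

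By (1), $\nabla_S\bar Q=2(1-k\theta)(S-S^\circ)$, where $S^\circ=T^\star\cdot(U_1^\top,\dots,U_k^\top)$. The gradient of the core penalty is a nonnegative multiple of $S$. Pairing $\nabla_SF$ with $S$ therefore gives $\|S\|_F\le\kappa+\widetilde O(\varepsilon\theta)(1+\|S\|_F)$, and so $\|S\|_F<2\kappa$. The core penalty thus vanishes, and
$$\|S-S^\circ\|_F\lesssim\varepsilon\theta.\tag{12}$$
Now $Y$, $P_j$ and their first two derivatives along the curve are flat. Hence $\mathcal L\mathcal E\lesssim\varepsilon\theta$.

**Step 5: the population loss along the curve.** Let $a$ range over core indices, and let $b_{j,s}=\sum_{a:a_j=s}(S_a^\star)^2\ge\lambda^2=1$. By (1),
$$\bar Q=\text{const}-2(1-k\theta)\sum_aS_aS_a^\star\prod_jc_{j,a_j}(t)-\theta\sum_{j,s}b_{j,s}\,c_{j,s}(t)^2 .$$
By (9), each of $c$, $\dot c$ and $\mathcal Lc$ is nonnegative, so $\mathcal L\prod_jc_{j,a_j}\ge0$. Also $S_a^\circ S_a^\star=(S_a^\star)^2\prod_jc_{j,a_j}\ge0$, and
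$$\mathcal L(c^2)=2(1-c^2)(1+16qc-4c^2)\ge2(1-c^2).$$
Using (12) to replace $S$ by $S^\circ$, and then (11), we find
$$\mathcal LF\le-2\theta\sum_{j,s}(1-c_{j,s}^2)+\widetilde O(\varepsilon\theta).$$
Comparison with (10) gives $\sum_{j,s}(1-c_{j,s}^2)\lesssim\varepsilon$. Together with (12), this proves the lemma. ∎

### A.2 Proof of Lemma 5.4

It suffices to bound the second derivative of $Q$ along $z_t=z'+t\delta$ for $0\le t\le1$. With $Y=X-T^\star$,
$$\ddot Q=\frac2p\|\mathcal P_\Omega\dot X\|_F^2+2\langle Y,\ddot X\rangle+2\langle Z,Y\odot\ddot X\rangle-2\langle\bar E,\ddot X\rangle-\theta\sum_j\frac{d^2}{dt^2}W_j(Y-E,Y-E;P_j).$$
Expand $Y$ and $P_j$ into outer products of the flat columns of $V_l$ and $U_l^\star$. The coefficients are entries of the cores and of $(V_j^\top V_j)^{-1}$. Each derivative either multiplies the bound on a coefficient by $\widetilde O(\|\delta\|)$, or replaces one factor by a column of $\delta$.

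**Terms containing $\ddot X$.** This tensor is a sum of $\widetilde O(1)$ rank-one terms of norm $\lesssim\|\delta\|^2$. Moreover, $Y$ is flat and $\|Y\|_F\lesssim\varepsilon^{1/3}$. By Lemma 5.1(b), the three terms total $\widetilde O(\varepsilon^{1/3})\|\delta\|^2$.

**The pairwise terms.** Lemma 5.1(d) gives $W_j(E,E;\ddot P_j)\lesssim\bar\nu\|\delta\|^2$. By (5), every other term has the form $d^{-1}\mathcal K(w)$ with $\mathcal K\in\{\mathcal K^0,\mathcal K^1\}$. Its arguments have entries $\widetilde O(1)$, apart from two entrywise multipliers $g,g'$ of norm at most $\sqrt d\|\delta\|$. Here a differentiated coefficient counts as the constant multiplier $\|\delta\|\mathbf 1$.

We claim that $\mathcal K(w)\lesssim\|\mathcal K\|_{\rm sl}\|g\|\|g'\|$. If both multipliers act on the same argument, this follows from $\|g\odot g'\|_1\le\|g\|\|g'\|$. Otherwise $\mathcal K(w)=g^\top Ng'$, where the absolute row and column sums of $N$ are $\lesssim\|\mathcal K\|_{\rm sl}$, and Schur's test applies. By Lemma 5.1(e), the pairwise terms contribute $\widetilde O(\theta+\varepsilon)\|\delta\|^2$.

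**The main term.** We have
$$\tfrac1p\|\mathcal P_\Omega\dot X\|_F^2=\|\dot X\|_F^2+\langle Z,\dot X\odot\dot X\rangle,\qquad\|\dot X-J\delta\|_F\lesssim\varepsilon^{1/3}\|\delta\| .$$
The first case of Lemma 5.2 bounds all terms of $\langle Z,\dot X\odot\dot X\rangle$ except those with two columns $g,g'$ of $\delta$ in the same mode, say the first. Such a term is a multiple of
$$Z\big(g\odot g',w_2(z_t),\dots,w_k(z_t)\big),$$
where $w_l(z)$ is the entrywise product of two columns of $V_l$. On $\mathcal B$, we have $\|w_l\|_\infty\lesssim1/d$, and $w_l$ is $\widetilde O(d^{-1/2})$-Lipschitz. We change the arguments one at a time, first from $z_t$ to $z'$ and then from $z'$ to $0$.

- *From $z_t$ to $z'$.* The columns of $\delta$ are flat, so $\|g\odot g'\|\lesssim\|\delta\|/\sqrt d$. By Lemma 5.1(b), each change costs $\widetilde O(\varepsilon^2)\|\delta\|^2$.
- *From $z'$ to $0$.* For fixed $i$ and $l$, define $n_{i'}=d^{2-k}\sum_{e:\,e_1=i,\,e_l=i'}|Z_e|$. Lemma 5.1(a) gives $\|n\|_\infty\lesssim1+d/D$ and $\|n\|_1\lesssim d$. By Cauchy–Schwarz and (4), each change costs
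$$\lesssim\|g\odot g'\|_1\,\|z'\|\sqrt{1+d/D}\le(\theta+\varepsilon\theta^2\sqrt d)\|\delta\|^2\le2\varepsilon\|\delta\|^2 .$$

At $z=0$, the second case of Lemma 5.2 applies. Collecting the bounds and using $\|\delta\|\le\|J\delta\|_F$ completes the proof. ∎

### A.3 Proof of Lemma 5.5

Let $P_j^\star=U_j^\star U_j^{\star\top}$. Differentiating at $0$ in the direction $\delta$ gives
$$\langle\nabla Q(0),\delta\rangle=-2\langle\Pi\bar E,J\delta\rangle+\theta\sum_j\big[2W_j(J\delta,E;P_j^\star)-W_j(E,E;\dot P_j)\big].$$
By (5), $W_j(J\delta,E;P_j^\star)$ is a sum of $\widetilde O(1)$ terms $d^{-1}\mathcal K^1(w)$. Their arguments are deterministic with entries $\widetilde O(1)$, apart from one multiplier of $\ell_1$ norm at most $d\|\delta\|$. Lemma 5.1(d,f) therefore bounds each bracket by $\widetilde O(\bar\nu)\|\delta\|$. Note that $\theta\bar\nu=\varepsilon\nu\le\varepsilon\sigma\sqrt{\mathrm{df}/p}$.

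It remains to bound $\Pi\bar E=ME$, where $M=\Pi\mathcal P_\Omega/p$. Lemma 5.2 gives $\|M\|^2\le(1+\widetilde O(\varepsilon^2))/p$, an event depending only on $\Omega$. For a fixed linear map $M$, the inequality of [HKZ12] implies
$$\|ME\|_F\le\sigma\|M\|\big(\sqrt{\operatorname{rank}M}+\sqrt{2t}\big)$$
with probability at least $1-e^{-t}$. Condition on $\Omega$, take $t=11\log d$, and use $\operatorname{rank}M\le\mathrm{df}$ and $\mathrm{df}\ge d$. ∎

### A.4 Proof of Lemma 5.6

The $i$th diagonal entry of the projector onto the columns of $V$ is
$$\ell(V)=\max_y\{2V_{i,:}y-\|Vy\|^2\}.$$
Since $V^\top V\succeq I$, the maximizer satisfies $\|y\|^2\le\ell(V)$. Using this same $y$ at $V+H$ gives
$$\ell(V+H)\ge\ell(V)+\langle\nabla\ell(V),H\rangle-\ell(V)\|H\|_F^2.\tag{13}$$
Take $V=V_j$ and $H=-\Delta_j$. If $\ell(V_j)>\alpha^2$, then $\ell(U_j^\star)\le\ell(V_j)/4$, so $\langle\nabla\ell(V_j),\Delta_j\rangle\ge\ell(V_j)/2$. Summing over rows proves the first claim.

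Convexity and monotonicity of $\phi$, together with (13), give
$$\psi(z')\ge\psi(z)+\langle\nabla\psi(z),z'-z\rangle-\Lambda(z)\|z'-z\|^2 .$$
Exchange $z$ and $z'$ and add the two inequalities. ∎

## B Proofs for least squares

### B.1 Proof of Theorem 3.1

**The tensor.** Split $[d]=H\cup L$ with $n=|H|=4\lceil d/(4\mu)\rceil$. Choose orthonormal $a_1,a_2,a_3$ supported on $H$, with entries $\pm n^{-1/2}$ there. Let $b$ be the normalized indicator of $L$, and set
$$T^\star=a_1^{\otimes3}+a_2^{\otimes3}+B,\qquad B=b\otimes a_3\otimes a_3+a_3\otimes b\otimes a_3+a_3\otimes a_3\otimes b .$$
This tensor has multilinear rank $(4,4,4)$, $\lambda=1$, $\kappa=\sqrt5$ and incoherence at most $\mu$.

**The sampling fluctuation.** Let $N=Z\odot B$ and $\beta^2=(1-p)/(pn^2)$. Then $D^{-1/2}\le\beta\lesssim D^{-1/2}\le\varepsilon^2$. For $s,t\in\{1,2\}$, let $g^j_{st}$ be the contraction of $N$ with $a_s,a_t$ in the two modes other than $j$.

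These vectors are supported on $L$. For fixed $j$, their coordinates are independent across $i\in L$ and centered, with
$$\mathbb E\,(g^j_{st})_i(g^j_{s't'})_i=\beta^2b_i^2\,\mathbb 1\{(s,t)=(s',t')\}.$$
Bernstein's inequality gives, with probability at least $1-d^{-11}$,
$$\|g^j_{st}\|_\infty\le C\beta\sqrt{(\log d)/d},\qquad\langle b,g^j_{st}\rangle\lesssim\beta d^{-1/2}.$$
On the same event, the Gram matrix of the four vectors $g^j_{st}/\beta$ is $I+\widetilde O(d^{-1/2})$. Define
$$Y_1=\sum_{s,t}\big(g^1_{st}\otimes a_s\otimes a_t+a_s\otimes g^2_{st}\otimes a_t+a_s\otimes a_t\otimes g^3_{st}\big),\qquad N'=N-Y_1.\tag{14}$$
Contracting $N'$ with two vectors from $\{a_1,a_2\}$ gives zero. So does contracting it with two vectors supported on $L$.

For a mixed contraction, fix $u\in\{1,2\}$ and let $\zeta^i=N(\mathbf e_i,\cdot,a_u)$. The vector $N'(g^1_{st},\cdot,a_u)$ is the projection of $\sum_{i\in L}(g^1_{st})_i\zeta^i$ onto $\{a_1,a_2\}^\perp$. The summands are independent, and their means are multiples of $a_s$, which the projection removes. For $i'\in H$, expanding fourth moments gives
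$$\mathbb E\,(g^1_{st})_i^2(\zeta^i_{i'})^2\le3\beta^4b_i^4+b_i^4(pn^2)^{-3}\le4\beta^4b_i^4 .$$
Hence $\mathbb E\|N'(g^1_{st}/\beta,\cdot,a_u)\|^2\le4\beta^2n/(d-n)$. By Markov's inequality, with probability at least $1-C_1/\mu$,
$$\|N'(g^1_{st}/\beta,\cdot,a_u)\|\le10^{-3}\beta\tag{15}$$
holds for all $s,t,u$ and all arrangements of the modes.

**The center of the well.** Let
$$V_j^0=[\,a_1+g^j_{11},\ a_2+g^j_{22},\ g^j_{12}/\beta,\ g^j_{21}/\beta\,].$$
Let $S^0$ equal $1$ at the positions $111$ and $222$, equal $\beta$ at $312,421,132,241,123,214$, and vanish elsewhere. Then
$$X^0:=S^0\cdot(V_1^0,V_2^0,V_3^0)=a_1^{\otimes3}+a_2^{\otimes3}+Y_1+Y_2,$$
where $Y_1/\beta$ and $Y_2/\beta^2$ are flat. The columns of $V_j^0$ are nearly orthonormal, and its squared row norms are at most $C(\mu+\log d)/d$. Thus $h$ vanishes at this point.

The residual is
$$R:=\tfrac1p\mathcal P_\Omega(X^0-T^\star)=-B-N'+R',\qquad R'=Y_2+Z\odot(Y_1+Y_2).$$
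Below, $y,y'$ are unit vectors, $w,w'$ are flat vectors orthogonal to $a_3$, and $v,v',v''$ are columns of the appropriate $V_j^0$. Lemma 5.1(b,c) gives
$$R'(y,w,w')\lesssim\beta^2,\qquad N'(y,w,w')\lesssim\beta,\qquad\|R'\|+\|N'\|\lesssim\varepsilon^2 .$$
Also $B(\cdot,w,w')=0$ and $B(\cdot,\cdot,v)=\langle b,v\rangle a_3\otimes a_3$. Combining these with (15) and the vanishing contractions of $N'$, we get, in every arrangement of the modes,
$$\begin{gathered}R(y,a_s,a_t)\lesssim\beta^2,\qquad R(v,v',v'')\lesssim\beta^2,\qquad R(y,w,w')\lesssim\beta,\\|R(y,v,v')|\le10^{-3}\beta+\widetilde O(\beta^2),\qquad R(y,y',v)\lesssim\varepsilon^2,\qquad\|R\|\lesssim1.\end{gathered}\tag{16}$$

**The boundary of the well.** Use coordinates $S^0+G$ and $V_j^0+\Delta_j$, with $V_j^{0\top}\Delta_j=0$. Let $\delta^j_{11},\delta^j_{22},\delta^j_{12},\delta^j_{21}$ be the columns of $\Delta_j\operatorname{diag}(1,1,\beta,\beta)$. Consider the sphere
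$$\|G\|_F^2+\sum_{j,s,t}\|\delta^j_{st}\|^2=\rho^2,\qquad\rho=\beta^2/\sqrt\varepsilon .$$
On it, every column of $\Delta_j$ has norm at most $\eta:=\rho/\beta\lesssim\varepsilon^{3/2}$. Note that $\rho=\sqrt\varepsilon\,\eta^2$.

Write $\Xi=X-X^0$. Let $\Xi_0$ be $G\cdot(V_1^0,V_2^0,V_3^0)$ plus the sum defining $Y_1$ in (14), with $\delta^j_{st}$ in place of $g^j_{st}$. Since $\langle\delta^j_{st},a_u\rangle\lesssim\beta\rho$, the blocks of $\Xi_0$ are nearly orthogonal. Lemma 5.2 and (16) then give
$$\tfrac1p\|\mathcal P_\Omega\Xi_0\|_F^2=(1+\widetilde O(\varepsilon^2))\rho^2,\qquad\langle R,\Xi_0\rangle\lesssim\beta^2\rho=\sqrt\varepsilon\rho^2 .$$
The difference $\Xi-\Xi_0$ is a sum of boundedly many rank-one terms $A$. Lemma 5.1(a) and (16) bound them as follows.

| term $A$ | $p^{-1/2}\lVert\mathcal P_\Omega A\rVert_F$ | $\lvert\langle R,A\rangle\rvert$ |
|---|---|---|
| $S^0$, one $\Delta$, at least one $g^j_{ss}$ | $\lesssim\beta\rho$ | $\lesssim\beta^2\rho$ |
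| $G$, one $\Delta$ (192 terms) | $\lesssim\rho\eta$ | $\le(10^{-3}+\widetilde O(\beta))\rho^2$ |
| two $\Delta$'s | $\lesssim\rho\eta^2\sqrt{1+d/D}$ | $\lesssim\varepsilon^2\rho\eta^2$ |
| three $\Delta$'s | $\le\rho\eta^3d/\sqrt D$ | $\lesssim\rho\eta^3$ |

Because $\eta\lesssim(\varepsilon D)^{-1/2}$ and $D\ge\sqrt d/\varepsilon^2$, the middle column sums to $\widetilde O(\varepsilon)\rho$. The last column sums to at most $\rho^2/5$. Therefore, on the sphere,
$$f(X)-f(X^0)=\tfrac1p\|\mathcal P_\Omega\Xi\|_F^2+2\langle R,\Xi\rangle\ge\rho^2/2 .$$

The points of $\mathcal M$ with coordinates in the closed ball form a compact set. As $h\ge0$ vanishes at the center, $f+h$ attains its minimum over this set in the interior. That point is a local minimizer. There, $X-T^\star$ differs from $-B$ by $\widetilde O(\beta)$, both in Frobenius norm and in the sampled norm. Since $\|B\|_F^2=3$ and $\|\mathcal P_\Omega B\|_F^2/p=3+\widetilde O(\beta)$, the theorem follows. ∎

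### B.2 Proof of Theorem 3.3

In this proof, $C$ depends only on $k$. Put $H_G(x)=2\langle G,X\rangle-s^2-h(x)$, so that
$$f+h=\|T\|_F^2-H_G-2\lambda s\prod_j\langle u_j,v_j\rangle.\tag{17}$$
We show that the near-maximizers of $H_G$ form a set too small to detect the last term. A net argument gives $\mathbb E\|G\|\le C\sqrt d$, and $\|G\|\le C\sqrt d$ with probability at least $1-1/d$.

**Step 1: the scale of the maximizer.** Let $\hat x=(\hat s,\hat u)$ maximize $H_G$, and let $x^0=(0,u^0)$ minimize $h(0,\cdot)$. The derivative $\partial_sH_G(x^0)$ is Gaussian with variance $4$, so its modulus exceeds $1/d$ with probability at least $1-1/d$. Moving $s$ by $1/(4dK)$ then raises $H_G$ by at least $1/(8d^2K)$.

On the other hand, $H_G(x)\le H_G(x^0)+|s|(2\|G\|+K)$ when $|s|\le1$. Also $-K\le H_G(\hat x)\le2\|G\||\hat s|-\hat s^2$. These bounds give
$$(dK)^{-C}\le|\hat s|\le(dK)^C.$$

**Step 2: the width of the near-maximizers.** Fix $\eta>0$. For $a>0$, define
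$$M_a(G)=\max_{|s|\le2a}H_G,\qquad\mathcal N_a=\{x:\ |s|\le2a,\ H_G(x)\ge M_a(G)-\eta a/\sqrt d\}.$$
Let $G'$ be an independent copy of $G$, and put $w_a=\mathbb E_{G'}\sup_{\mathcal N_a}\langle G',X\rangle\ge0$. Since $G+tG'$ has the law of $\sqrt{1+t^2}\,G$,
$$\mathbb EM_a(G)-\frac{\eta a}{\sqrt d}+2t\,\mathbb Ew_a\le\mathbb EM_a(G+tG')\le\mathbb EM_a(G)+Ct^2a\sqrt d .$$
Taking $t=\sqrt{\eta/d}$ gives $\mathbb Ew_a\le Ca\sqrt\eta$. Apply Markov's inequality at each dyadic scale allowed by Step 1. Outside an event of probability $C\sqrt\eta\log(dK)$, the dyadic $a$ with $a/2<|\hat s|\le a$ satisfies $w_a\le a/100$.

**Step 3: small overlap with the signal.** A set of Gaussian width $w$ has diameter at most $\sqrt{2\pi}\,w$. Hence any two tensors from $\mathcal N_a$ are within $a/30$, and $a/3\le|s|\le3a/2$ on $\mathcal N_a$. Projecting mode $j$ orthogonally to $u'_j$ shows that
$$\sin\angle(u_j,u_j')\le3\|X-X'\|_F/a\le1/10\qquad(x,x'\in\mathcal N_a).$$
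Let $\tilde u_j=\pm u_j$ have positive inner product with $\hat u_j$. Then $\|\tilde u_j-\tilde u_j'\|\le5\|X-X'\|_F/a$. By the Sudakov–Fernique inequality, the set of all $\tilde u_j$ has Gaussian width at most $1$, and hence Rademacher width at most $\sqrt{\pi/2}$.

The $v_j$ are independent of $\mathcal N_a$. Talagrand's inequality for convex Lipschitz functions therefore gives, with probability at least $1-C/d$,
$$\sup_{\mathcal N_a}|\langle u_j,v_j\rangle|\le C_2\sqrt{(\log d)/d}\qquad\text{for all }j,$$
where $C_2$ is an absolute constant.

**Step 4: conclusion.** On $\mathcal N_a$, the last term of (17) has modulus at most $\zeta=3a\lambda(C_2^2\log d/d)^{k/2}$. Choose $\eta=9\lambda\sqrt d\,(C_2^2\log d/d)^{k/2}$. This choice is deterministic and gives $\eta a/\sqrt d=3\zeta$.

Minimize $f+h$ over the compact set $\mathcal N_a$. Comparison with $\hat x$ shows that the minimizer has $H_G\ge M_a(G)-2\zeta$. It also has $|s|<2a$, so it is an interior point of $\mathcal N_a$. It is therefore a local minimizer on $\mathcal M$. ∎

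## C Proof of the auxiliary Lemma 5.1

Logarithmic factors are chosen so that each of the estimates below fails with probability at most $d^{-20}$. When we discard fibers that violate (a), the discarded event has probability at most $d^{-100k}$ per fiber. This preserves independence between fibers and changes expectations negligibly.

**Part (a) and the first half of (e).** Part (a) follows from Chernoff and sub-Gaussian tail bounds. The number of nonzero entries in a slice of $\mathcal K^0$ is a sum of independent fiber contributions. Its mean is at most $D_2$, and each retained contribution is $\lesssim m^2\le D_2$. By Bernstein's inequality, this number is $\lesssim D_2$. Hence $\|\mathcal K^0\|_{\rm sl}\lesssim1$.

**Part (b).** This type of bound is known [NDT15], and we include a short argument. By decomposing into level sets, every unit vector is a combination, with total weight $O(\sqrt{\log d})$, of vectors $w/\sqrt s$, where $w\in\{0,\pm1\}^d$ has $s$ nonzero entries.

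Take $k$ such vectors $w_l$. Let $s$ be their largest support size and $n$ the product of their support sizes. Bernstein's inequality with a union bound over $(2d)^{ks}$ choices, and separately part (a), give
$$pZ(w)\lesssim\min\{\sqrt{pns}+s,\ mn/s\}\lesssim\sqrt{mn}.$$
Thus $\|Z\|\lesssim\sqrt m/p$. The variables $\chi_eE_e$ satisfy Bernstein's moment condition with variance $O(p\sigma^2)$ and scale $O(\sigma)$. The same argument gives $\|\bar E\|\lesssim\sigma\sqrt m/p$. Now use (4).

**Part (c).** Let the $w_l$ lie in $[-1,1]^d$, with one of them supported on $s$ coordinates. By multilinearity, it suffices to consider $e^{O(d)}$ sign patterns. Bernstein's inequality and (a) give
$$pZ(w)\lesssim\min\{\sqrt{Dsd}+d,\ Ds\}\lesssim\sqrt{Dsd}.$$
Multiplying by $p^{-1}s^{-1/2}d^{1/2-k}$ gives $D^{-1/2}$, and the level-set decomposition finishes the bound on $Z$. Likewise $p\bar E(w)\lesssim\sigma d\sqrt D$. Multiplying by $p^{-1}d^{-k/2}$ gives $\nu$.

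**The noiseless bound in (d).** For a tuple $w$ of sign vectors, $d^{-1}\mathcal K^0(w)$ is a sum of independent fiber terms. Their expected absolute values sum to at most $1$. Each retained term is bounded by some $b\lesssim m^2/(dD_2)\lesssim\varepsilon^4/d$, so the variance is at most $b$. Bernstein's inequality and a union bound give a uniform deviation $\lesssim\sqrt{db}+db\lesssim\varepsilon^2$. Replacing $\mathcal K^0$ by its mean in (5) gives
$$\langle A,B\times_jP\rangle-\sum_eP_{e_je_j}A_eB_e ,$$
and the last sum is $\lesssim1/d\le\varepsilon^4$.

**Bounds linear in the noise.** Condition on $\Omega$. Suppose that the arguments $w$ lie in $[-1,1]^d$ and meet $n$ nonzero entries of $\mathcal K^0$. Each noise variable occurs in $\lesssim m$ of these entries. Hence $\mathcal K^1(w)$ is sub-Gaussian with variance proxy $\lesssim\sigma^2d^kmn/D_2^2$. We use this in three ways.

- In general $n\lesssim dD_2$. A union bound over sign vectors gives $d^{-1}\mathcal K^1(w)\lesssim\sigma\sqrt m/p\lesssim\bar\nu$, as required in (d).
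- For a fixed slice tuple, $n\lesssim D_2$. Hence $\mathcal K^1(w)\lesssim\sigma\sqrt m/p\lesssim\bar\nu$, as required in (f).
- A union bound over slice tuples gives $\|\mathcal K^1\|_{\rm sl}\lesssim\sqrt d\,(\sigma/p+\nu)$. Taking absolute values gives $\|\mathcal K^1\|_{\rm sl}\lesssim\sigma d^{k/2}$.

Combining the last two bounds by a geometric mean yields
$$\|\mathcal K^1\|_{\rm sl}\lesssim\sqrt d\,\nu+d^{1/4}\,\frac{\sigma d^{k/4}}{\sqrt p}\le2\varepsilon d^{1/4}\le\frac{2\varepsilon}\theta ,$$
which completes (e).

**The bound quadratic in the noise.** Let $y_\omega=(\chi_{i\omega}E_{i\omega})_{i\le d}$, and let $N_\omega$ be $y_\omega y_\omega^\top$ with its diagonal removed. Then $W_j(E,E;M)=p^{-2}\langle\sum_\omega N_\omega,M\rangle$. The $N_\omega$ are independent and centered, and the retained ones have norm $\lesssim\sigma^2m$. The matrix $\sum_\omega\mathbb EN_\omega^2$ is diagonal with entries at most $\sigma^4D_2$. The matrix Bernstein inequality gives
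$$p^{-2}\Big\|\sum_\omega N_\omega\Big\|\lesssim\frac{\sigma^2(\sqrt{D_2}+m)}{p^2}\lesssim\frac{\sigma^2d^{k/2}}p\le\bar\nu ,$$
which completes (d).

**The remaining half of (f).** For a fixed slice tuple, Bernstein's inequality gives $pZ(w)\lesssim\sqrt D$. Finally, $\sqrt D/p=d^{k-1}D^{-1/2}$. ∎
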